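# SOBOLEV STATISTICS DETERMINE ALMOST EVERY LARGE SAMPLE ON A COMPACT RIEMANNIAN MANIFOLD UP TO ISOMETRY

Claude

*Autonomous unpublished manuscript*

On any compact connected smooth Riemannian manifold without boundary, the statistics underlying Sobolev tests of uniformity are shown to determine almost every sample up to isometry and relabelling, provided that the sample size exceeds a bound depending only on the dimension. For such sample sizes and absolutely continuous distributions, every invariant test is therefore equivalent to a test based on these statistics. On spheres and real projective spaces of dimension $m$, a sample size of at least $m+2$ suffices.

**1. Introduction.** Tests of uniformity on a compact Riemannian manifold $M$ are usually required to be invariant under isometries. Many of those in use belong to Giné's [6] class of Sobolev tests. Following work of Ledwina [15] and Bogdan, Bogdan and Futschik [3], Jupp [11] let the data select one of a nested sequence $S_1,S_2,\ldots$ of Sobolev statistics. His test is consistent against all alternatives, but it misses some local alternatives that other Sobolev tests detect [18]. The weights, the penalty and the selection rule can all be changed. However, the resulting tests still see the sample only through $S=(S_1,S_2,\ldots)$. This raises the question of how much is lost by reducing the data to $S$.

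At the level of distributions, a great deal is lost. The limits of the $S_k/n$ record only the squared norms of the projections of the density onto the eigenspaces of the Laplacian. On the circle, the densities $1+\frac12\cos x+\frac12\cos(2x+\theta)$, $0\le\theta\le\pi$, all give the same limits, although no two are related by an isometry. Finite configurations with the same ambiguity are familiar in crystallography [17].

This paper shows that, for random samples, the reduction loses nothing that an invariant procedure could use. If the sample size is at least a number $n_0$ depending only on the dimension, then $S$ determines almost every sample up to isometry and relabelling. Thus $S$ is a maximal invariant outside a null set. The metric can be any smooth one, with no assumption of symmetry, analyticity or genericity. The result concerns exact values of the statistics, and no numerical stability is claimed.

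The closest earlier result is that of Boutin and Kemper [4]: a generic set of at least $m+2$ points in $\mathbb R^m$ is determined by its unlabelled distances. Extensions are given in [7, 8]. These results rest on the polynomial relations among Euclidean distances. On a general manifold no such relations are available. Moreover, $S$ mixes the contributions of all geodesics between all pairs of points, and a congruence between small regions need not extend to $M$. For a single observation, the question is the echolocation problem of Wyman and Xi [22], who solved it for generic metrics. The construction of a global isometry below adapts the boundary control method of Belishev and Kurylev [2]; see also [9, 12].

Section 2 contains the definitions and tools. The main theorem and its consequences for testing are in Section 3. Section 4 treats small samples on spheres, projective spaces and $SO(3)$.

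## 2. Sobolev statistics, waves and generic samples.

2.1. *Sobolev statistics.* Throughout, $M$ is a compact connected $C^\infty$ Riemannian manifold without boundary, of dimension $m\ge1$. It has distance $\rho$, uniform probability measure $\mu$, nonnegative Laplacian $\Delta$ and full isometry group $G$. For $\lambda\ge0$, let $E_\lambda$ be the kernel of $\Delta-\lambda$ and put

$$K_\lambda(x,x')=\sum_i f_i(x)f_i(x'),$$

where $\{f_i\}$ is an orthonormal basis of $E_\lambda$ in the real space $L^2(M,\mu)$. Thus $K_0=1$, and $K_\lambda=0$ if $\lambda$ is not an eigenvalue. For $\mathbf x=(x_1,\ldots,x_n)$ in $M^n$, put

$$Q_\lambda(\mathbf x)=\sum_{a=1}^n\sum_{b=1}^nK_\lambda(x_a,x_b).$$

If $\lambda_1<\lambda_2<\cdots$ are the positive eigenvalues, then Giné's statistic with weights $a_1,a_2,\ldots$ and the score statistics used in [11] are

$$T=\frac1n\sum_{k=1}^\infty a_k^2Q_{\lambda_k},\qquad S_k=\frac1n\sum_{j=1}^kQ_{\lambda_j}.\tag{2.1}$$

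Two samples are *congruent* if one is obtained from the other by an isometry and a relabelling. A statistic *determines* $\mathbf x$ if every $\mathbf y$ in $M^n$ at which it takes the same value is congruent to $\mathbf x$.

It is useful to allow a second manifold $\tilde M$ of the same kind and dimension, possibly equal to $M$. Objects attached to it carry a tilde.

2.2. *The wave equation.* For fixed $x,x'$, the series

$$w(t,x,x')=\sum_\lambda\cos(t\sqrt\lambda)\,K_\lambda(x,x')$$

defines a distribution in $t$. Let $\mathcal L(x,x')$ be the closed set of lengths of geodesics from $x$ to $x'$. A smooth function is *flat* at a point if its Taylor series there is zero. The following known results will be used.

(W1) The distribution $w(\cdot,x,x')$ vanishes for $|t|<\rho(x,x')$. For $t>0$, it is smooth outside $\mathcal L(x,x')$.

(W2) If $x'\ne x$ and $x'$ is not in the cut locus of $x$, then $\rho(x,x')$ is in the singular support of $w(\cdot,x,x')$.

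(U1) An element of $E_\lambda$ which is flat at some point is zero.

(U2) A smooth function $f$ vanishes on the open ball with centre $x$ and radius $r$ if and only if $\cos(t\sqrt\Delta)f$ is flat at $x$ for all $|t|<r$.

For (W1) and (W2), see [5] and Sections 1.3 and 5 of [13]. Statement (U1) follows from Aronszajn's theorem [1].

In (U2), "only if" is finite propagation speed. The converse combines two theorems. By Lebeau's theorem [14] (see also [20]), a smooth solution of the wave equation which is flat at $x$ for $|t|<r$ vanishes near $(-r,r)\times\{x\}$. By Tataru's theorem [19] (see also [12]), a solution which vanishes on $(-r',r')\times O$, with $O$ open, vanishes wherever $|t|+\rho(\cdot,O)<r'$. For $m=1$, both (U1) and (U2) are elementary.

The next proposition produces an isometry from information at finitely many points. Its proof is given in the Appendix.

PROPOSITION 2.1. *Let $U$ be a linear isometry of $L^2(M,\mu)$ onto $L^2(\tilde M,\tilde\mu)$ with $U\Delta=\tilde\Delta U$ and $U1=1$. Suppose that $x_0,\ldots,x_m\in M$ and $y_0,\ldots,y_m\in\tilde M$ satisfy:*

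(i) *for each $a$, a smooth function $f$ is flat at $x_a$ if and only if $Uf$ is flat at $y_a$;*

(ii) *the functions $\rho(x_1,\cdot),\ldots,\rho(x_m,\cdot)$ are coordinates near $x_0$.*

*Then there is an isometry $g:M\to\tilde M$ such that $Uf=f\circ g^{-1}$ for all $f$.*

2.3. *Generic samples.* A polynomial relation that holds at a generic point can be differentiated. A substitute for this fact is needed for smooth functions. The one below is in the spirit of Wilkie's [21] use of derivations.

Fix countable atlases of $M$ and $\tilde M$, and write all maps in these charts. For a tangent vector $v$ at $x$, put $\operatorname{Exp}v=(x,\exp_xv)$. Begin with the following functions on open subsets of Euclidean spaces:

- polynomials with rational coefficients, and $t\mapsto1/t$;
- for both manifolds, the components of the metric and of $\operatorname{Exp}$, the norm of a nonzero tangent vector, and the kernels $K_\lambda$;
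- the distance $\rho$, away from the diagonal and the cut locus.

Close this collection under composition, partial differentiation and the formation of implicit functions. The last operation is applied only on open boxes with rational corners in which the solution is unique and nondegenerate. Call the resulting functions *admissible*. They are smooth, and there are only countably many of them.

Put $V_a=T^*_{x_a}M$, so that $T^*_{\mathbf x}M^n=\bigoplus_aV_a$, and put $q=m(m+1)/2$. For almost every $\mathbf x$, the points are distinct and none is in the cut locus of another. The differential of $\rho(x_a,x_b)$ is then

$$\omega_{ab}=\xi_{ab}+\xi_{ba},\qquad \xi_{ab}\in V_a,\quad|\xi_{ab}|=1 .$$

Given $x_a$, the $\xi_{ab}$ with $b\neq a$ are independent, and have absolutely continuous distributions on the unit sphere of $V_a$. Hence almost every $\mathbf x$ is in *general position*: for each $a$, any $m$ of the $\xi_{ab}$ form a basis of $V_a$, and no nonzero quadratic form vanishes at $q$ of them.

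PROPOSITION 2.2. *Almost every $\mathbf x$ has the following properties, for every $D\geq 0$ and every $\tau\in\mathbb R^D$. Here $\mathcal I$ denotes the set of admissible functions which vanish at $(\mathbf x,\tau)$.*

(i) *There is a linear map $L:T_{\mathbf x}M^n\to\mathbb R^D$ such that $d_{\mathbf x}f+d_\tau f\circ L=0$ at $(\mathbf x,\tau)$ for all $f\in\mathcal I$.*

(ii) *The differentials $d_{\mathbf x}f$, $f\in\mathcal I$, span a space of dimension at most $D$.*

(iii) *Every set $J$ of indices is contained in a set $J^*$, with $|J^*|\le|J|+2D$, for which the following holds. If $a,b\notin J^*$ (possibly $a=b$) and $f\in\mathcal I$ is a function of $x_a$, $x_b$, $(x_j)_{j\in J}$ and $\tau$ only, then $f$ is flat in $(x_a,x_b)$ when its other arguments are held fixed.*

PROOF. For each finite list of admissible functions of $(\mathbf x,\tau)$, the set on which they vanish and have independent differentials is a submanifold. There are countably many such submanifolds. By Sard's theorem, almost every $\mathbf x$ is a regular value of all their projections to $M^n$.

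Given such an $\mathbf x$ and any $\tau$, choose members of $\mathcal I$ whose differentials at $(\mathbf x,\tau)$ form a basis of the span of $\{df:f\in\mathcal I\}$. The tangent space of the corresponding submanifold is annihilated by every $df$ with $f\in\mathcal I$, and it projects onto $T_{\mathbf x}M^n$. A right inverse of this projection gives (i). Statement (ii) follows from (i).

For (iii), call a set $\{a,b\}$ disjoint from $J$ *constrained* if some $f$ of the stated form has nonzero differential in $(x_a,x_b)$. Disjoint constrained sets give linearly independent differentials. By (ii), a maximal disjoint family of them has at most $D$ members. Let $J^*$ be the union of these members and $J$. If $a,b\notin J^*$, then $\{a,b\}$ is not constrained. The first partial derivatives of $f$ in $(x_a,x_b)$ therefore belong to $\mathcal I$, and they are functions of the same variables. Induction completes the proof. $\square$

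A sample is *generic* if it is in general position and has the properties in Proposition 2.2. Note that the parameter $\tau$ may be chosen after $\mathbf x$, in any way.

## 3. Identifiability and invariant tests.

THEOREM 3.1. *For each $m\ge1$ there is an integer $n_0(m)$ with the following property. Let $M$ and $\tilde M$ be as in Section 2.1, and let $n\ge n_0(m)$. Then, for almost every $\mathbf x\in M^n$, every $\mathbf y\in\tilde M^n$ satisfying*

$$Q_\lambda(\mathbf x)=\tilde Q_\lambda(\mathbf y)\qquad\text{for all sufficiently large }\lambda\tag{3.1}$$

*is a relabelling of $(gx_1,\ldots,gx_n)$ for some isometry $g:M\to\tilde M$. In particular, $S$ determines almost every sample of size $n$ on $M$.*

The proof has three stages. The singularities of the wave kernel pair most of the $x_a$ with points of $\mathbf y$. Genericity then splits (3.1) into identities for single pairs of points, and these give an isometry. Finally, the isometry is shown to match the remaining points as well.

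PROOF. Put

$$p=\frac1{7000m^3},\qquad h=\lceil4p^{-4}\rceil,\qquad n_0(m)=8mh^2+2 .$$

Let $\mathbf x$ be generic and let $\mathbf y$ satisfy (3.1). An *edge* is an unordered pair $ab$ of distinct indices of $\mathbf x$.

*Step 1: distances in $\mathbf x$ are lengths in $\mathbf y$.* For any nonzero tangent vector $v$, the first variation formula states that

$$d|v|=(\eta,\eta')\circ d\operatorname{Exp},\tag{3.2}$$

where $\eta$ and $\eta'$ are unit covectors at the two ends of the geodesic.

Suppose that $\rho(x_a,x_b)\in\mathcal L(x_i,x_j)$, where $i=j$ is allowed. Then $\rho(x_a,x_b)=|v|$ and $\operatorname{Exp}v=(x_i,x_j)$ for some $v$. Proposition 2.2(i) with $\tau=v$, together with (3.2), gives $\omega_{ab}\in V_i+V_j$. This forces $\{i,j\}=\{a,b\}$. By (W1) and (W2), $\rho(x_a,x_b)$ is therefore in the singular support of

$$\sum_{i,j}w(t,x_i,x_j)=\sum_\lambda\cos(t\sqrt\lambda)\,Q_\lambda(\mathbf x).$$

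By (3.1), the corresponding sum for $\mathbf y$ differs from this one by a smooth function. So, for each edge $ab$, one can choose indices $i,j$ (possibly equal) and a tangent vector $v_{ab}$ of $\tilde M$ with

$$\operatorname{Exp}v_{ab}=(y_i,y_j),\qquad|v_{ab}|=\rho(x_a,x_b).\tag{3.3}$$

Put $\sigma(ab)=\{i,j\}$.

Apply Proposition 2.2(i) with $\tau$ consisting of the coordinates of $\mathbf y$ and of all the $v_{ab}$, using the same chart for equal points. This gives linear maps $L_i:T_{\mathbf x}M^n\to T_{y_i}\tilde M$. Let $W_i\subset T^*_{\mathbf x}M^n$ be the range of the transpose $L_i^*$, so that $\dim W_i\le m$. If $\sigma(ab)=\{i,j\}$, then (3.3) shows that $(L_i,L_j)$ factors through the differential of $\operatorname{Exp}$ at $v_{ab}$. By (3.2),

$$\omega_{ab}=L_i^*\eta+L_j^*\eta'\in W_i+W_j.\tag{3.4}$$

*Step 2: most of these geodesics are nondegenerate.* By general position, the $\omega_{ab}$ with $b\le m<a$ are linearly independent. Hence $\dim\sum_iW_i\ge mn-m^2$. Call $i$ *good* if adding $W_i$ to $W_1+\cdots+W_{i-1}$ raises the dimension by $m$. All but at most $m^2$ indices are good.

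If $i\ne j$ are good, then $(L_i,L_j)$ is surjective. In particular $y_i\ne y_j$, since the relation $y_i=y_j$ would give $L_i=L_j$.

Call $ab$ *regular* if $\sigma(ab)$ consists of two distinct good indices $i,j$. In that case $d\operatorname{Exp}$ is surjective at $v_{ab}$, and so is invertible. Thus $\ell_{ab}=|\operatorname{Exp}^{-1}|$ is an admissible function near $(y_i,y_j)$, with differential $(\eta,\eta')$ at that point.

The $\omega_{ab}$ along the edges of any forest are linearly independent, as is seen by removing leaves. By (3.4), a forest on which $\sigma$ is constant has at most $2m$ edges. Consequently each value of $\sigma$ is taken by at most $2m$ edges at any one index, and by at most $\binom{2m+1}2\le3m^2$ edges altogether.

At most $2m^2n$ values of $\sigma$ are singletons or contain an index that is not good. So there are at most $6m^4n$ irregular edges. Call $a$ *typical* if it lies on at most $n/2$ of them. The number of indices that are not typical is at most $24m^4\le pn$.

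*Step 3: pairing most of the points.* For typical $a$, let $\Gamma_a$ be the simple graph on the indices of $\mathbf y$ formed by the pairs $\sigma(ab)$ with $ab$ regular. It contains at least $(n/2-1)/(2m)\ge2h^2$ pairs. Call $i$ a *hub* of $a$ if it has degree at least $h$ in $\Gamma_a$. If $a$ has no hub, then a greedy choice gives $h$ disjoint pairs in $\Gamma_a$.

Form random sets $R$ and $R'$ of indices of $\mathbf x$ and $\mathbf y$, respectively, including each index independently with probability $p$. A binomial variable with parameters $h$ and $p^3$ has mean at least $4/p\ge2q$. By Chebyshev's inequality, it is less than $q$ with probability at most $p$. So, for typical $a$, each of the following events has probability at least $1-p$:

(a) if $i$ is a given hub of $a$, the event that there are $q$ regular edges $ab$ with $b\in R$ and $\sigma(ab)=\{i,j\}$ for some $j\in R'$;

(b) if $a$ has no hub, the event that there are $q$ regular edges $ab$ with $b\in R$ and $\sigma(ab)\subset R'$.

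Let $I$ be any set of typical indices, and let $I'$ be the set of all their hubs. Consider the space

$$\sum_{i\in I'\cup R'}W_i+\sum_{b\in R}V_b .$$

By (3.4) and general position, it contains $V_a$ with probability at least $1-p$, for each $a\in I$. Taking the expectation of its dimension gives $(1-p)|I|\le|I'|+2pn$, and so $|I|\le|I'|+3pn$.

By the deficiency form of Hall's marriage theorem, all but at most $3pn$ typical indices can be assigned distinct hubs. Relabel $\mathbf y$ so that the hub assigned to $a$ is $a$ itself.

Let $B_0$ consist of the indices with no assigned hub, the members of $R\cup R'$, and the indices $a$ for which (a) fails with $i=a$. Its expected size is at most $7pn$. Fix an outcome with $|B_0|\le7pn$. Then every $a\notin B_0$ lies on $q$ regular edges $ab_1,\ldots,ab_q$ such that

$$b_s\in B_0,\qquad\sigma(ab_s)=\{a,j_s\},\qquad j_s\in B_0 .\tag{3.5}$$

*Step 4: local maps.* Put $Z=\sum_{b\in B_0}(V_b+W_b)$ and $B=\{a:V_a\cap Z\ne0\}$. Then $B\supset B_0$ and $|B|\le\dim Z\le2m|B_0|$. Let $A$ be the complement of $B$. From now on, let $\tau\in\mathbb R^D$ consist of the coordinates of $(x_b,y_b)_{b\in B}$. Thus

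$$|B|\le\frac n{500m^2},\qquad D=2m|B|\le\frac n{250m}.\tag{3.6}$$

Fix $a\in A$ and use the edges in (3.5). Write $\xi_s=\xi_{ab_s}$, and let $\eta_s$ be the differential of $\ell_{ab_s}$ with respect to $y_a$. By (3.4), $\xi_s-L_a^*\eta_s\in Z$. Since $V_a\cap Z=0$, every linear relation among the $\eta_s$ holds also among the $\xi_s$. In particular, $\eta_1,\ldots,\eta_m$ are independent. The equations

$$\ell_{ab_s}(y,y_{j_s})=\rho(x,x_{b_s}),\qquad s=1,\ldots,m,$$

therefore have an admissible local solution $y=\psi_a(x,\tau)$ which takes $x_a$ to $y_a$. The argument $\tau$ will usually be omitted.

Differentiation gives $(d\psi_a)^*\eta_s=\xi_s$ for $s\le m$, so $d\psi_a$ is invertible at $x_a$. The linear relations extend this equation to all $s\le q$. The $\xi_s$ and $\eta_s$ have unit length. Hence the quadratic form $|((d\psi_a)^*)^{-1}\xi|^2-|\xi|^2$ vanishes at $\xi_1,\ldots,\xi_q$, and so it is zero. Writing $\mathsf g$ and $\tilde{\mathsf g}$ for the metrics,

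$$\psi_a^*\tilde{\mathsf g}-\mathsf g=0\qquad\text{at }x_a.\tag{3.7}$$

*Step 5: separating the pairs.* Substitute $y_a=\psi_a(x_a,\tau)$, $a\in A$, into $Q_\lambda(\mathbf x)-\tilde Q_\lambda(\mathbf y)$. This gives an admissible function $F_\lambda$ of $(x_a)_{a\in A}$ and $\tau$. For distinct $a,b\in A$, its mixed derivatives in $x_a$ and $x_b$ are those of $2H_{\lambda,ab}$, where

$$H_{\lambda,ab}(x,x')=K_\lambda(x,x')-\tilde K_\lambda(\psi_ax,\psi_bx').$$

Divide $A$ into three classes, each of size at least $n/4$. This step shows that there is a set $J^*$, with $|J^*|\le16D$, such that for $a,b\in A\setminus J^*$ in different classes,

$$H_{\lambda,ab}\text{ is flat at }(x_a,x_b)\text{ for every }\lambda\ge0 .\tag{3.8}$$

Let $\Lambda$ be the set of eigenvalues of either manifold for which equality holds in (3.1). For $\lambda\in\Lambda$, $F_\lambda$ vanishes at $(\mathbf x,\tau)$. By Proposition 2.2(ii), the corresponding differentials $d_{\mathbf x}F_\lambda$ are spanned by those indexed by a set $\Lambda_0\subset\Lambda$ with $|\Lambda_0|\le D$. For $N\geq1$, let $\Lambda_N$ consist of the first $N$ members of $\Lambda\setminus\Lambda_0$. Choose coefficients $c_\lambda$ such that

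$$F=\sum_{\lambda\in\Lambda_N}F_\lambda+\sum_{\lambda\in\Lambda_0}c_\lambda F_\lambda$$

has $d_{\mathbf x}F=0$. Let $H_{ab}$ be the same combination of the $H_{\lambda,ab}$.

Adjoin the $c_\lambda$ to $\tau$, giving a parameter $\tau^+$ of dimension at most $2D$. The first partial derivatives of $F$ in $\mathbf x$ are admissible and vanish at $(\mathbf x,\tau^+)$. By Proposition 2.2(ii), the Hessian of $F$ in $\mathbf x$ has rank at most $2D$.

For each of the three pairs of classes, consider the block of the Hessian with rows from one class and columns from the other. Choose in it a nonsingular square submatrix $\mathsf P$ of maximal size. Let $J$ be the set of indices involved in these three submatrices, so that $|J|\le12D$. If $a,b\in A\setminus J$ are in different classes, maximality gives

$$2\,\partial_i\partial'_jH_{ab}(x_a,x_b)=\mathsf u_i(x_a)^{\mathsf T}\,\mathsf P^{-1}\,\mathsf v_j(x_b),\qquad 1\le i,j\le m.\tag{3.9}$$

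Here $\mathsf u_i$ and $\mathsf v_j$ are the row and the column which border $\mathsf P$. The vector $\mathsf u_i$ is an admissible function of $x_a$, $(x_l)_{l\in J}$ and $\tau^+$ only, and similarly for $\mathsf v_j$ with $x_b$ in place of $x_a$. The matrix $\mathsf P$ involves neither $x_a$ nor $x_b$.

Proposition 2.2(iii) now gives a set $J^*$, with $|J^*|\le16D$, such that (3.7) and (3.9) hold as identities of Taylor series whenever $a,b\notin J^*$. This has two consequences.

First, by (3.9), the infinite matrix $(\partial^\alpha\partial'^\beta H_{ab}(x_a,x_b))$, indexed by nonzero multi-indices $\alpha,\beta$, has rank at most $2D$. Including the row $\alpha=0$ and the column $\beta=0$ gives rank at most $2D+2$.

Second, let $\mathcal R_a^\lambda$ be the $\lambda$-eigenspace of $\Delta$ acting on formal Taylor series at $x_a$. Since (3.7) holds to infinite order, the Taylor series of $H_{\lambda,ab}$ lies in $\mathcal R_a^\lambda\otimes\mathcal R_b^\lambda$. Eigenspaces for distinct eigenvalues are linearly independent. So the rank of the Taylor series of $H_{ab}$ is the sum of the ranks of its terms.

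It follows that $H_{\lambda,ab}$ fails to be flat for at most $2D+2$ members of $\Lambda_N$. The set $J^*$ may depend on $N$, but some value of it occurs for infinitely many $N$. Fix this value. Then $H_{\lambda,ab}$ is flat for all but finitely many $\lambda$.

Now $x_a\ne x_b$. Also $y_a\ne y_b$, because $a$ and $b$ are good by (3.5). Applying (W1) to nearby pairs of points and differentiating gives

$$\sum_\lambda\cos(t\sqrt\lambda)\,\partial^\alpha\partial'^\beta H_{\lambda,ab}(x_a,x_b)=0$$

for $t$ near $0$ and all $\alpha,\beta$. The sum is finite, so all its coefficients vanish. This proves (3.8).

*Step 6: the isometry.* Put $A^*=A\setminus J^*$, and let $C$ be its complement in $\{1,\ldots,n\}$. By (3.6), $|C|\le0.066\,n/m$. In particular, $A^*$ meets all three classes and has more than $m$ members.

Fix $\lambda$. For $a\in A^*$, let $\theta_a$ send $f\in E_\lambda$ to its Taylor series at $x_a$. Let $\tilde\theta_a$ send $\tilde f\in\tilde E_\lambda$ to the Taylor series of $\tilde f\circ\psi_a$ at $x_a$. Both maps are injective by (U1). In orthonormal bases, (3.8) reads

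$$\sum_i\theta_af_i\otimes\theta_bf_i=\sum_i\tilde\theta_a\tilde f_i\otimes\tilde\theta_b\tilde f_i .$$

Contracting with linear functionals in the second factor shows that $\theta_a$ and $\tilde\theta_a$ have the same range. So $U_a=\tilde\theta_a^{-1}\theta_a$ is an isomorphism of $E_\lambda$ onto $\tilde E_\lambda$. The identity then says that $U_aU_b^*$ is the identity map whenever $a$ and $b$ are in different classes.

Given any two members of $A^*$, some class contains neither. Hence all the $U_a$ are equal, and their common value is orthogonal.

Summing over $\lambda$ gives a surjective linear isometry $U$ with $U\Delta=\tilde\Delta U$ and $U1=1$. Eigenfunction expansions of smooth functions converge in $C^\infty$. Therefore $(Uf)\circ\psi_a-f$ is flat at $x_a$, for every smooth $f$ and every $a\in A^*$.

By general position, Proposition 2.1 applies to any $m+1$ members of $A^*$. Thus $Uf=f\circ g^{-1}$ for an isometry $g$. Since $f(g^{-1}y_a)=f(x_a)$ for every smooth $f$,

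$$y_a=gx_a\qquad\text{for }a\in A^* .$$

*Step 7: the remaining points.* Put $z_a=g^{-1}y_a$ for all $a$, and define

$$u_\lambda=\sum_{b\in C}\{K_\lambda(\cdot,x_b)-K_\lambda(\cdot,z_b)\}\in E_\lambda .$$

Take as parameter the coordinates of $(x_b,z_b)_{b\in C}$. Its dimension is $D_1=2m|C|\le0.132\,n$. Since $z_a=x_a$ on $A^*$, the difference $Q_\lambda(\mathbf x)-Q_\lambda(\mathbf z)$ equals $2\sum_{a\in A^*}u_\lambda(x_a)$ plus a function of the parameter. It vanishes for $\lambda\in\Lambda$. By Proposition 2.2(ii), the vectors $(du_\lambda(x_a))_{a\in A^*}$, $\lambda\in\Lambda$, span at most $D_1$ dimensions.

Suppose that $u_\lambda\ne0$ for $D_1+1$ positive values of $\lambda$ in $\Lambda$. Then some nontrivial combination $u$ of these functions has $du(x_a)=0$ for all $a\in A^*$. Adjoin its coefficients to the parameter. Since $|A^*|>2(2D_1+1)$, Proposition 2.2(iii) shows that $u-u(x_a)$ is flat at $x_a$ for some $a\in A^*$. The spaces $\mathcal R_a^\lambda$ are independent, so each term of $u$ is flat there. This contradicts (U1).

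Thus $u_\lambda=0$ for all but finitely many $\lambda$. The signed measure $\sum_{b\in C}(\delta_{x_b}-\delta_{z_b})$ therefore has a smooth density. Having finite support, it is zero. So $\mathbf z$ is a relabelling of $\mathbf x$. $\square$

REMARK. The value of $n_0(m)$ used above is of order $m^{25}$, with a very large constant, and no attempt has been made to reduce it. Section 4 shows that $n_0(m)$ must be at least $m+2$ when $m\ge2$. The best value for general manifolds is left open.

REMARK. Let $M$ and $\tilde M$ be isospectral but not isometric, as are Milnor's tori [16]. For each $k$, the limiting null distributions of $(S_1,\ldots,S_k)$ on the two manifolds coincide, since they depend only on the multiplicities. In contrast, Theorem 3.1 shows that the exact null distributions of $S$ are mutually singular for every $n\ge n_0(m)$.

The next theorem answers the question raised in the Introduction. Tests may be randomized.

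THEOREM 3.2. *Let $n\ge n_0(m)$, and consider random samples from distributions which are absolutely continuous with respect to $\mu$.*

(i) *There is a Borel map $\Psi$, not depending on the distribution, such that $\Psi(S(\mathbf x))$ is almost surely congruent to $\mathbf x$.*

(ii) *Every test which is invariant under $G$ has the same power function as some test which depends only on $S$.*

(iii) *For any test of uniformity and any $G$-invariant family of alternatives, there is a test depending only on $S$ which has the same size and at least the same minimum power.*

PROOF. The map $S:M^n\to\mathbb R^{\mathbb N}$ is continuous on a compact metric space, so it has a Borel right inverse $\Psi$ on its range. The samples $\Psi(S(\mathbf x))$ and $\mathbf x$ have the same value of $S$. Thus (i) follows from Theorem 3.1.

Averaging a test over relabellings does not change its power function. If the test is $G$-invariant, then the average $\varphi$ is constant on congruence classes. Hence $\varphi=\varphi\circ\Psi\circ S$ almost surely, which proves (ii).

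Averaging over the compact group $G$ preserves the size of a test and does not reduce its minimum power over an invariant family. So (iii) follows from (ii). $\square$

Thus the most powerful invariant test against any given density can be taken to be a function of $S$. By (i), Hendriks's [10] density estimates can also be recovered from $S$, up to an isometry. In particular, $S$ consistently distinguishes the circular densities in the Introduction.

The infinite sequence $S$ can be replaced by finitely many ordinary Sobolev statistics. The following theorem gives the number needed to within one.

THEOREM 3.3. *Let $n\ge n_0(m)$ and $r=mn-\dim G+1$. Let $T_1,\ldots,T_r$ be the Sobolev statistics with weights $a_{jk}^2=e^{-\lambda_k}\zeta_{jk}$, where the $\zeta_{jk}$ are independent and uniform on $[0,1]$. For almost every choice of weights, $(T_1,\ldots,T_r)$ determines almost every sample. No collection of $r-2$ smooth real statistics does so.*

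PROOF. An isometry which fixes every point of a sample in general position fixes $x_1$ and a basis of $V_1$, so it is the identity. Hence the orbits of $G$ have dimension $\dim G$ on a dense subset of $M^n$. A smooth invariant map on an invariant open set has rank at most $r-1$ on this subset. By lower semicontinuity of the rank, it has rank at most $r-1$ everywhere.

Fix $\mathbf x$, an integer $k$, and all $\zeta_{jl}$ with $l\ne k$. Put $P_l(\mathbf y)=e^{-\lambda_l}\{Q_{\lambda_l}(\mathbf x)-Q_{\lambda_l}(\mathbf y)\}$. If $P_k(\mathbf y)\ne0$ and $T_j(\mathbf y)=T_j(\mathbf x)$ for all $j$, then

$$\zeta_{jk}=-\frac1{P_k(\mathbf y)}\sum_{l\ne k}\zeta_{jl}P_l(\mathbf y),\qquad j=1,\ldots,r .$$

The right-hand side is a smooth invariant map of $\{P_k\ne0\}$ into $\mathbb R^r$. Its range is null by Sard's theorem.

Consider the set of pairs $(\zeta,\mathbf x)$ for which some $\mathbf y$ has the same values of $T_1,\ldots,T_r$ but a different value of $S$. This set is $\sigma$-compact, and the preceding paragraph shows that it is null. The first assertion now follows from Fubini's theorem and Theorem 3.1.

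A smooth map of $M^n$ into $\mathbb R^{r-2}$ has constant rank on some nonempty open set. Its fibres there have dimension greater than $\dim G$, so they are not contained in congruence classes. $\square$

**4. Examples: directions, axes and rotations.** On the standard sample spaces, polynomial relations are available and much smaller samples suffice. The argument is an adaptation of that of Boutin and Kemper [4].

THEOREM 4.1. *Let $M$ be $S^m$ or $\mathbb RP^m$ with its usual metric, and put $N=\binom n2$. If $n\ge m+2$, then $(S_1,\ldots,S_N)$ determines almost every sample. The whole sequence $S$ fails to determine a set of samples of positive measure if $M=S^m$ and $4\le n\le m+1$, or if $M=\mathbb RP^m$ and $3\le n\le m+1$.*

PROOF. Represent the observations by unit vectors in $\mathbb R^{m+1}$. Let $\gamma(\mathbf x)\in\mathbb R^N$ have entries $\gamma_{ab}=x_a^{\mathsf T}x_b$. The kernel $K_{\lambda_k}(x_a,x_b)$ is a polynomial of exact degree $k$ in $\gamma_{ab}$ on $S^m$, and in $\gamma_{ab}^2$ on $\mathbb RP^m$; see Section 4 of [11].

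By Newton's identities, two samples have the same $S_1,\ldots,S_N$ if and only if $\gamma(\mathbf y)=\Pi\gamma(\mathbf x)$. Here $\Pi$ is a permutation matrix on $S^m$ and a signed permutation matrix on $\mathbb RP^m$. In this case all the $S_k$ agree.

Let $n\ge m+2$. Let $\mathfrak p$ be the ideal of polynomials which vanish on the range of $\gamma$. It is prime, because $(S^m)^n$ is a connected analytic manifold. If $\Pi$ does not preserve $\mathfrak p$, then $\Pi\gamma(\mathbf x)$ is in the range of $\gamma$ only for a null set of $\mathbf x$. So suppose that $\Pi$ preserves $\mathfrak p$.

Call a set of edges *dependent* if some nonzero member of $\mathfrak p$ involves only those edges. At almost every sample, moving $x_a$ varies any $m$ of the $\gamma_{ab}$ over an open set. Hence every vertex of a minimal dependent set has degree at least $m+1$. Such a set has at least $\binom{m+2}2$ edges, with equality only for a complete graph on $m+2$ vertices. Call these complete graphs *cliques*. Each clique is dependent, since its Gram determinant vanishes. Therefore $\Pi$ permutes the cliques.

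Take two points $x_a,x_b$ of a clique, and reflect $x_a$ in the hyperplane spanned by the other $m$ points. For almost every sample, this changes $\gamma_{ab}$ and no other entry of the clique. Proper subsets of a clique are not dependent. So a nonzero member of $\mathfrak p$ in the variables of a clique has degree at least $2$ in each of them.

The Gram determinant has degree $2$ in each variable and $\mathfrak p$ is prime, so this determinant is irreducible. Two irreducible members of $\mathfrak p$ in the variables of one clique are proportional, since otherwise their resultant would make a proper subset dependent. As the constant terms equal $1$, $\Pi$ carries Gram determinants to Gram determinants.

The cubic part of a Gram determinant is $2\sum\gamma_{ab}\gamma_{bc}\gamma_{ac}$, summed over the triangles of the clique. Hence $\Pi$ maps triangles to triangles, and the product of its signs around each triangle is $1$. The signs are therefore of the form $\varepsilon_a\varepsilon_b$.

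A permutation of the edges which preserves triangles is induced by a permutation of the vertices. This is immediate for $n=3$. For $n\ge4$, two edges meet exactly when they lie in a common triangle, and the stars are the maximal sets of pairwise meeting edges other than triangles. Thus, after relabelling and changing representatives, $\mathbf x$ and $\mathbf y$ have the same Gram matrix. So they are congruent.

Now let $n\le m+1$. The range of $\gamma$ then contains a ball about $0$. The samples for which $\gamma(\mathbf x)$ lies in this ball and has nonzero entries of distinct absolute values form a set of positive measure. For $n\ge4$, a permutation of the edges which is not induced by the vertices gives a noncongruent sample with the same $S$. On $\mathbb RP^m$ with $n\ge3$, changing the sign of one entry does so too, since it reverses the sign of a product $\gamma_{ab}\gamma_{bc}\gamma_{ac}$. $\square$

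The proofs of Theorems 3.2 and 3.3 use only that $n\ge m+1$ and that $S$ determines almost every sample. Both theorems therefore hold for $n\ge3$ on the circle, and for $n\ge4$ on $S^2$ and $\mathbb RP^2$. Up to scale, $SO(3)$ with its bi-invariant metric is isometric to $\mathbb RP^3$, so they hold there for $n\ge5$. Invariance always refers to the full isometry group, which includes reflections of the sphere and inversion in $SO(3)$.

## APPENDIX: PROOF OF PROPOSITION 2.1

Since $U$ intertwines the Laplacians, it maps $C^\infty(M)$ onto $C^\infty(\tilde M)$ and intertwines the operators $\cos(t\sqrt\Delta)$. Let $\mathcal A$ be the set of continuous functions $u$ on $M$ such that $Uu$ is continuous and

$$U(uf)=(Uu)(Uf)\qquad\text{for all }f\in L^2(M,\mu).$$

For $u\in\mathcal A$, the operators of multiplication by $u$ and by $Uu$ have equal norms, so $\|Uu\|_\infty=\|u\|_\infty$. It follows that $\mathcal A$ is a uniformly closed algebra containing the constants. It will be shown that $\mathcal A=C(M)$.

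Call nonempty sets $\Sigma\subset M$ and $\tilde\Sigma\subset\tilde M$ *matched* if a smooth $f$ is flat at every point of $\Sigma$ exactly when $Uf$ is flat at every point of $\tilde\Sigma$. For matched sets, (U2) shows that a smooth $f$ vanishes on $\{\rho(\cdot,\Sigma)<r\}$ if and only if $Uf$ vanishes on $\{\tilde\rho(\cdot,\tilde\Sigma)<r\}$.

For all but countably many $r$, the level sets at $r$ of both distance functions are null. For such $r$, taking closures in $L^2$ shows that $U$ intertwines multiplication by the indicators of $\{\rho(\cdot,\Sigma)\ge r\}$ and $\{\tilde\rho(\cdot,\tilde\Sigma)\ge r\}$. Integrating over $r$ and using $U1=1$ gives

$$\rho(\cdot,\Sigma)\in\mathcal A\qquad\text{whenever }\Sigma\text{ is matched with some set.}\tag{A.1}$$

By hypothesis (i) and (A.1), $\rho(\cdot,x_a)\in\mathcal A$ for $a=0,\ldots,m$. Let $O$ be a small open ball about $x_0$. By hypothesis (ii), these functions separate each point of $O$ from every other point of $M$. By the Stone–Weierstrass theorem, $\mathcal A$ contains every continuous function supported in $O$.

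Let $x\in O$, and let $\Sigma$ be the open ball about $x$ of small radius $\delta$. Then $u=\max\{\delta-\rho(\cdot,x),0\}$ belongs to $\mathcal A$. Since $uf=0$ if and only if $(Uu)(Uf)=0$, the ball $\Sigma$ is matched with the nonempty open set $\{Uu\ne0\}$. Applying (A.1) and letting $\delta\to0$ shows that $\rho(\cdot,x)\in\mathcal A$ for every $x\in O$.

These functions separate the points of $M$. Indeed, suppose that $z$ and $z'$ are equidistant from each point of $O$. Choose $x\in O$ different from both. Let $x'\in O\setminus\{x\}$ lie close to $x$ on a minimizing geodesic from $x$ to $z$. Then $\rho(x,z')=\rho(x,x')+\rho(x',z')$. So some minimizing geodesic from $x$ to $z'$ begins with the same segment. The two geodesics have the same length, and hence $z=z'$.

By the Stone–Weierstrass theorem, $\mathcal A=C(M)$. Thus $U$ is an injective unital homomorphism of $C(M)$ into $C(\tilde M)$, and so $Uf=f\circ\phi$ for a continuous surjection $\phi:\tilde M\to M$. Because $U$ maps $C^\infty(M)$ onto $C^\infty(\tilde M)$, the map $\phi$ is injective, and both it and its inverse are smooth. It intertwines the Laplacians, so it preserves their principal symbols and is an isometry. Take $g=\phi^{-1}$. $\square$
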